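\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.5cm,nohead]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\Reg}{\mathcal R}
\newcommand{\PK}{{\rm P}_{\mathcal K}}
\newcommand{\T}{{\rm T}}
\newcommand{\V}{{\rm V}}
\newcommand{\M}{{\rm M}}
\newcommand{\A}{{\rm A}}
\newcommand{\Id}{{\rm Id}}
\newcommand{\x}{{\rm x}}
\newcommand{\y}{{\rm y}}
\newcommand{\z}{{\rm z}}
\newcommand{\w}{{\rm w}}
\newcommand{\uu}{{\rm u}}
\newcommand{\vv}{{\rm v}}
\newcommand{\dd}{{\rm d}}
\newcommand{\ee}{{\rm e}}
\newcommand{\q}{{\rm q}}
\newcommand{\lng}{\langle}
\newcommand{\rng}{\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}

\begin{document}

\title{A lower bound for the semi-smooth Newton method for positive definite projection equations with respect to the second order cone}
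\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study how many iterations the semi-smooth Newton method needs for the equation $\PK(\x)+\T\x=b$, where $\K$ is the second order cone in $\R^n$ and $\T$ is symmetric and positive definite. For every $n\ge4$ and every large $\rho$, we construct an equation with $\|\T^{-1}\|=\rho$ and a starting point from which the method takes $\Omega(\min\{n\sqrt\rho,\rho\})$ iterations to halve the optimality gap of the convex potential of the equation. The matrix is diagonal, its condition number can be kept below any fixed number greater than one, and all the steps pass the usual Armijo and Wolfe tests for the potential. Conversely, for $\|\T^{-1}\|\le\rho$ with $\rho\ge2$, the method with an Armijo line search reduces the gap by a factor $\varepsilon$ within $O(\rho\log(\rho/\varepsilon))$ iterations, in every dimension and from every starting point. Hence, for $n\ge\sqrt\rho$, the worst-case halving time of the damped method is determined up to a factor $\log\rho$. As an application, we bound from below the worst-case cost of a badly chosen scaling parameter in the linear second order cone complementarity problem.
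\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
This paper is concerned with the projection equation
\begin{equation}\label{eq:main}
\PK(\x)+\T\x=b,
\end{equation}
where $b\in\R^n$, the matrix $\T\in\R^{n\times n}$ is symmetric and positive definite, and $\PK$ is the Euclidean projection onto the {\it second order cone}
\[
\K:=\left\{\x=(x_1,\x_2)\in\R\times\R^{n-1}~:~\|\x_2\|\le x_1\right\}.
\]
Its unique solution $\x^*$ is the minimizer of the strongly convex {\it potential}
\begin{equation}\label{eq:f}
f(\x):=\tfrac12\|\PK(\x)\|^2+\tfrac12\lng\x,\T\x\rng-\lng b,\x\rng,
\end{equation}
and we call $f(\x)-f(\x^*)$ the {\it gap} at $\x$. The {\it semi-smooth Newton method} for \eqref{eq:main} is the iteration
\begin{equation}\label{eq:newton}
\left[\V(\x^k)+\T\right]\x^{k+1}=b,\qquad \V(\x^k)\in\partial_B\PK(\x^k),\qquad k=0,1,\ldots.
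\end{equation}

For the nonnegative orthant, this iteration goes back to Brugnano and Casulli \cite{BC}. For the second order cone it was analyzed by Bello Cruz, Ferreira, N\'emeth and Prudente \cite{BFNP}, who proved global Q-linear convergence when $\|\T^{-1}\|<1$. On random problems with $n=1000$ and $\|\T^{-1}\|$ averaging about $5000$, they observed about six iterations per problem. They conjectured that the method always converges, and they asked for a theoretical verification that it solves large problems in few iterations. Armijo, Bello-Cruz and Haeser \cite[Theorem~3.3]{ABH2} extended the convergence theorem to all closed convex cones, still under the hypothesis $\|\T^{-1}\|<1$. For the orthant, they found a cycle with a positive definite matrix \cite{ABH1}, and a damped method was studied in \cite{SWL}. Local quadratic convergence of \eqref{eq:newton} follows from \cite{QS} and the strong semi-smoothness of $\PK$ \cite{CSS}, but this says nothing about the time needed to approach the solution. We know of no earlier lower bound on this time for the second order cone.

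Our purpose is to show how slow the method can be when $\rho:=\|\T^{-1}\|$ is large, even along sequences on which every step is a good descent step. We prove the following.
\begin{itemize}
\item Fix $\kappa>1$. For $n\ge4$ and $\rho$ large in terms of $\kappa$, there are a diagonal matrix $\T$ with condition number at most $\kappa$, a vector $b$ and a starting point for which \eqref{eq:newton} needs $\Omega(\min\{n\sqrt\rho,\rho\})$ iterations to halve the gap (Theorem~\ref{th:lower}). All these unit steps are accepted by the Armijo rule for $f$ with any parameter $\sigma\le1/2$, so the bound also holds for the damped method. If $\kappa>3$, the solution can be placed outside $\K\cup(-\K)$, which is the case regarded as nontrivial in \cite{BFNP}.
\item Let $\rho\ge2$. For every symmetric positive definite $\T$ with $\|\T^{-1}\|\le\rho$, every $b$ and every starting point, the damped method reduces the gap by a factor $\varepsilon$ within $O(\rho\log(\rho/\varepsilon))$ iterations (Theorem~\ref{th:upper}). The standard argument, which uses only bounds on the generalized Hessians of $f$, gives $O(\rho^2\log(1/\varepsilon))$.
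\end{itemize}
Thus, for $n\ge\sqrt\rho$, the lower bound is optimal for the damped method up to a logarithmic factor. It is optimal up to a constant for starting points whose level set stays away from the origin (Corollary~\ref{c:sharp}). For comparison, the existence of $\x^*$ is proved in \cite[Theorem~3]{BFNP} by means of the mapping $\x\mapsto[\Id+\T]^{-1}(b-\PK(-\x))$, which is a contraction with factor $\rho/(1+\rho)$. In high dimension, therefore, Newton's method has no better worst-case order in $\rho$ than this Picard iteration.

We apply the lower bound to the {\it linear second order cone complementarity problem}: find $\z\in\R^n$ such that
\begin{equation}\label{eq:lcp}
\z\in\K,\qquad \M\z+\q\in\K,\qquad\lng\M\z+\q,\z\rng=0.
\end{equation}
The method proposed in \cite{BFNP} for this problem has a scaling parameter $\beta$. We show that, in high dimension, a poor choice of $\beta$ can cost a number of iterations proportional to the error in scale, even when $\M$ is diagonal and close to the identity.

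In our examples, iteration \eqref{eq:newton} acts on a block of coordinates as a shifted inverse power method. The iterates slide along the outside of the cone $-\K$ in steps of length about $\rho^{-1/2}$, and they follow a long path through the eigenvectors of $\T$. Slow descent along a curved valley is a classical phenomenon, and so is the stagnation of power methods from a graded starting vector. Slow examples for Newton's method on nonconvex functions were built by interpolation in \cite{CGT}, and oracle lower bounds for second order methods on convex functions were proved in \cite{ASS}. In those works the nonlinearity is designed for the purpose. Here it is the fixed mapping $\PK$, and only the linear data and the starting point may be chosen.

The paper is organized as follows. Sections~\ref{sec:prel} and \ref{sec:proj} contain notation and auxiliary results. The lower bound is proved in Section~\ref{sec:lower} and the upper bound in Section~\ref{sec:upper}. Section~\ref{sec:lcp} treats problem \eqref{eq:lcp}, and Section~\ref{sec:final} discusses the scope of the results.

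%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Notations and preliminaries}\label{sec:prel}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\Id$ for an identity matrix, $\cond(\T):=\|\T\|\|\T^{-1}\|$ and $t^+:=\max\{t,0\}$. For a symmetric positive semidefinite matrix ${\rm E}$, we put $\|\uu\|_{\rm E}:=\lng\uu,{\rm E}\uu\rng^{1/2}$. The B-subdifferential $\partial_B\PK(\x)$ is the set of limits of Jacobians of $\PK$ along sequences of points of differentiability that tend to $\x$.

The starting point of our examples will be obtained from the following classical result; see \cite{Kulpa}.

\begin{theorem}[Poincar\'e--Miranda]\label{th:PM}
Let $\Phi_1,\ldots,\Phi_m$ be continuous real functions on the box $\prod_{i=1}^m[l_i,u_i]$. Suppose that, for each $i$, we have $\Phi_i\le0$ where the $i$-th variable equals $l_i$, and $\Phi_i\ge0$ where it equals $u_i$. Then $\Phi_1,\ldots,\Phi_m$ have a common zero.
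\end{theorem}

We also need an elementary fact about nearly Gaussian weights on a fine grid.

\begin{lemma}\label{l:gauss}
For every $\epsilon\in(0,1/2]$ there is $h\in(0,\epsilon]$ with the following property. Let $U$ be a bounded interval containing $[u^*-1/h,u^*+1/h]$, and let $\psi:U\to\R$ satisfy
\[
\tfrac12(1-h)(u-u^*)^2\le\psi(u)-\psi(u^*)\le\tfrac12(u-u^*)^2,\qquad u\in U.
\]
Then the probability distribution on $U\cap h\mathbb Z$ with weights proportional to $e^{-\psi}$ has variance in $[1-\epsilon,1+\epsilon]$.
\end{lemma}
\begin{proof}
Otherwise there is a sequence of counterexamples with $h\to0$. For $i=0,1,2$, consider the step function that equals $(u-u^*)^ie^{\psi(u^*)-\psi(u)}$ on $[u-u^*,u-u^*+h)$ for each $u\in U\cap h\mathbb Z$, and that vanishes elsewhere. Along the sequence these functions converge pointwise to $t^ie^{-t^2/2}$, and they are dominated by a fixed multiple of $e^{-t^2/8}$. Hence their integrals converge, and the variances tend to $1$. This is a contradiction.
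\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Properties of the projection mapping}\label{sec:proj}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Let $\Reg:=\{\x:|x_1|<\|\x_2\|\}$, which is the complement of $\K\cup(-\K)$. To a nonzero point $\x$ of its closure $\overline\Reg$ we associate
\[
r:=\|\x_2\|,\qquad\w:=\frac{\x_2}r,\qquad\theta:=\frac12\left(1+\frac{x_1}r\right)\in[0,1].
\]
For $\uu=(u_1,\uu_2)\in\R\times\R^{n-1}$ we then put
\[
\ell(\uu):=u_1+\lng\w,\uu_2\rng,\qquad\uu_\perp:=\uu_2-\lng\w,\uu_2\rng\w.
\]
The next lemma restates known formulas; see \cite{KFF} and \cite[Lemmas 3--5]{BFNP}.

\begin{lemma}\label{l:known}
Let $\x\in\R^n$ and $\V\in\partial_B\PK(\x)$. Then $\V$ is symmetric, its eigenvalues lie in $[0,1]$, and $\V\x=\PK(\x)$. If $\x\ne0$ and $\V\notin\{0,\Id\}$, then $\x\in\overline\Reg$ and
\begin{equation}\label{eq:V}
\PK(\x)=\theta r(1,\w),\qquad\V\uu=\tfrac12\ell(\uu)(1,\w)+\theta(0,\uu_\perp),\qquad\|\uu\|_\V^2=\tfrac12\ell(\uu)^2+\theta\|\uu_\perp\|^2.
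\end{equation}
On $\Reg$, the mapping $\PK$ is smooth and \eqref{eq:V} holds.
\end{lemma}

The function
\[
\phi(\x):=\tfrac12\|\PK(\x)\|^2=\tfrac14\left[(x_1+\|\x_2\|)^+\right]^2+\tfrac14\left[(x_1-\|\x_2\|)^+\right]^2
\]
is half the squared distance to $-\K$. It is convex, and its gradient is the nonexpansive mapping $\PK$. Hence $\nabla f(\x)=\PK(\x)+\T\x-b$, and the remainder
\[
B(\x,\uu):=\phi(\x+\uu)-\phi(\x)-\lng\PK(\x),\uu\rng
\]
is convex in $\uu$, with $0\le B(\x,\uu)\le\frac12\|\uu\|^2$. Moreover,
\begin{equation}\label{eq:taylor}
f(\x+\uu)=f(\x)+\lng\nabla f(\x),\uu\rng+\tfrac12\|\uu\|_\T^2+B(\x,\uu).
\end{equation}
The following lemma compares this remainder with $\|\uu\|_\V^2$, from above on one half of $\overline\Reg$ and from below on the other half.

\begin{lemma}\label{l:B}
Let $0\ne\x\in\overline\Reg$, let $\V$ be given by \eqref{eq:V}, and let $\|\uu\|\le r/2$.

\noindent{\bf (a)} If $x_1\le0$, then $B(\x,\uu)\le\|\uu\|_\V^2+\|\uu\|^4/(2r^2)$.

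\noindent{\bf (b)} If $x_1\ge0$, then $B(\x,\uu)\ge\|\uu\|_\V^2/7$.
\end{lemma}
\begin{proof}
Put $\ell:=\ell(\uu)$ and
\[
\omega:=\|\x_2+\uu_2\|-r-\lng\w,\uu_2\rng=\frac{\|\uu_\perp\|^2}{\|\x_2+\uu_2\|+r+\lng\w,\uu_2\rng}.
\]
The denominator lies in $[r,3r]$. Thus $r\omega\le\|\uu_\perp\|^2\le3r\omega$ and $0\le\omega\le r/4$. We have $x_1+u_1+\|\x_2+\uu_2\|=2\theta r+\ell+\omega$, $\phi(\x)=\theta^2r^2$ and $\lng\PK(\x),\uu\rng=\theta r\ell$. Define
\[
Q:=\tfrac14(2\theta r+\ell+\omega)^2-\theta^2r^2-\theta r\ell=\tfrac14(\ell+\omega)^2+\theta r\omega.
\]
If $x_1\le0$, then $x_1+u_1-\|\x_2+\uu_2\|\le-r+\sqrt2\|\uu\|<0$. Hence
\[
B(\x,\uu)\le Q\le\tfrac12\ell^2+\tfrac12\omega^2+\theta\|\uu_\perp\|^2,
\]
which gives (a). If $x_1\ge0$, then $\theta\ge1/2$ and $x_1+u_1+\|\x_2+\uu_2\|>0$, so that $B(\x,\uu)\ge Q$. Since
\[
\|\uu\|_\V^2\le(\ell+\omega)^2+\omega^2+3r\omega\le(\ell+\omega)^2+\tfrac{13}4r\omega\le7Q,
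\]
we obtain (b).
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A lower bound for the semi-smooth Newton method}\label{sec:lower}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
In this section we construct the slow sequences. Given $\x$ and $\V\in\partial_B\PK(\x)$, define the {\it Newton point}, the {\it Newton direction} and the {\it Newton decrement} by
\begin{equation}\label{eq:dir}
\x':=[\V+\T]^{-1}b,\qquad\dd:=\x'-\x=-[\V+\T]^{-1}\nabla f(\x),\qquad\delta:=\|\dd\|_{\V+\T}.
\end{equation}
Note that $\lng\nabla f(\x),\dd\rng=-\delta^2$.

We begin with the data. Fix $a\in(0,1)$ and $s\in[0,1)$, and put $\gamma:=(1-a)s$. There are two small parameters: first $\eta>0$ is chosen small in terms of $a$ and $s$, and then $\tau\in(0,\eta^8]$ is taken small in terms of $a$, $s$ and $\eta$. {\it Throughout this section, the constants in $O(\cdot)$ depend only on $a$ and $s$.} In particular, they depend neither on the dimension nor on the iteration. Note that $\tau^{1/4}\le\eta^2$.

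Write $\R^n=\R\times\R\times\R^{n-2}$ and take
\begin{equation}\label{eq:data}
\T:=\tau\diag(1,a,\A),\qquad b:=-\tau(2,\gamma,0),
\end{equation}
where $\A$ is a diagonal matrix with $\|\A-\Id\|\le\eta^2$, to be chosen in Lemma~\ref{l:power}. We use the coordinates
\[
\x(r,p,\chi,\vv):=r\big(2\tau p-1,\ \sin\chi,\ (\cos\chi)\vv\big),
\]
where $r>0$, $p\in\R$, $|\chi|<\pi/2$ and $\vv$ is a unit vector of $\R^{n-2}$. If $0<\tau p<1$, this point lies in $\Reg$, with $\theta=\tau p$ and $\w=(\sin\chi,(\cos\chi)\vv)$. Its Newton point does not depend on $r$. Put
\[
\mu(\vv):=\lng\vv,\A\vv\rng,\qquad\bar r(\mu):=\frac2{1+\mu},\qquad\bar\chi(\mu):=\arcsin\frac{\gamma}{(\mu-a)\bar r(\mu)},\qquad\lambda:=\sqrt{\frac{32\tau}{1-s^2}}.
\]
The functions $\bar r$ and $\bar\chi$ are smooth near $\mu=1$, with $\bar r(1)=1$ and $\sin\bar\chi(1)=s$. We call a triple $(p,\chi,\vv)$ {\it admissible} if, with $\mu=\mu(\vv)$, we have $|p-1|\le\eta$, $|\chi-\bar\chi(\mu)|\le\tau^{3/4}$ and
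\begin{equation}\label{eq:var}
(1-\eta^2)\lambda^2\le\|(\A-\mu\Id)\vv\|^2\le(1+\eta^2)\lambda^2.
\end{equation}
The next lemma describes one Newton step in these coordinates.

\begin{lemma}\label{l:step}
There are constants $C_0>0$ and $\Lambda_0>1$, depending only on $a$ and $s$, with the following property. Let $(p,\chi,\vv)$ be admissible. Then the Newton point of $\x(r,p,\chi,\vv)$ has the form $\x(r',p',\chi',\vv')$, where
\begin{equation}\label{eq:power}
\vv'=\frac{[\A+p\Id]^{-1}\vv}{\|[\A+p\Id]^{-1}\vv\|}.
\end{equation}
Moreover, with $\mu=\mu(\vv)$ and $\mu'=\mu(\vv')$,

\noindent{\bf (a)} $|r'-\bar r(\mu')|\le C_0\tau^{3/4}$;

\noindent{\bf (b)} $\chi'-\bar\chi(\mu')=\Lambda\,(\chi-\bar\chi(\mu))+O(\tau)$ for some $\Lambda\ge\Lambda_0$;

\noindent{\bf (c)} $p'-1=-2(p-1)+O(\eta^2)$.
\end{lemma}
\begin{proof}
Write the Newton point as $\x'=(x_1',\x_2')$, with $\x_2'=(\xi',\z')\in\R\times\R^{n-2}$, and put
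\[
X:=\lng\w,\x_2'\rng,\qquad g:=\frac{x_1'+X}{2\tau},\qquad\nu:=pX-g.
\]
By \eqref{eq:V} and \eqref{eq:data}, the Newton equation reads
\begin{equation}\label{eq:blocks}
x_1'+g=-2,\qquad(a+p)\xi'=\nu\sin\chi-\gamma,\qquad[\A+p\Id]\z'=\nu(\cos\chi)\vv.
\end{equation}
Let $m:=\lng\vv,[\A+p\Id]^{-1}\vv\rng$ and $\hat m:=\|[\A+p\Id]^{-1}\vv\|$. Then $(g,\nu,X)$ solves the linear system
\begin{equation}\label{eq:system}
(1+2\tau)g=X-2,\qquad\nu=pX-g,\qquad X=\frac{\nu\sin\chi-\gamma}{a+p}\sin\chi+\nu m\cos^2\chi.
\end{equation}
For $(\tau,p)=(0,1)$, the first two equations give $\nu=2$, and the system is nonsingular. Hence its solution is a smooth function of $(\tau,p,\chi,m)$ near $(0,1,\bar\chi(1),1/2)$. In particular, $\nu=2+O(\eta)>0$. This proves \eqref{eq:power} and gives $\|\z'\|=\nu\hat m\cos\chi$. Since $(\xi',\|\z'\|)=r'(\sin\chi',\cos\chi')$, the numbers $g$, $r'$ and $\chi'$ are smooth functions of $(\tau,p,\chi,m,\hat m)$. These functions depend only on $a$ and $s$.

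Next, put $\ee:=[\A+p\Id]^{-1}(\A-\mu\Id)\vv$. By \eqref{eq:var},
\begin{equation}\label{eq:e}
\|\ee\|^2=\frac{\lambda^2}{(1+p)^2}\left(1+O(\eta^2)\right)=O(\tau).
\end{equation}
Since $\lng\vv,(\A-\mu\Id)\vv\rng=0$, we have
\[
[\A+p\Id]^{-1}\vv=\frac{\vv-\ee}{\mu+p},\qquad\lng\vv,\ee\rng=-\frac{\lng\ee,(\A-\mu\Id)\vv\rng}{\mu+p}=O(\tau).
\]
It follows that both $m$ and $\hat m$ equal $1/(\mu+p)+O(\tau)$, and that $\vv'=\vv-\ee+O(\tau)$. Consequently,
\begin{equation}\label{eq:mu}
\mu'-\mu=2\lng\vv'-\vv,(\A-\mu\Id)\vv\rng+\lng\vv'-\vv,(\A-\mu\Id)(\vv'-\vv)\rng=O(\tau).
\end{equation}

Let $\tilde g$, $\tilde r$ and $\tilde\chi$ be the smooth functions of $(p,\chi,\mu)$ obtained from $g$, $r'$ and $\chi'$ by setting $\tau=0$ and $m=\hat m=1/(\mu+p)$. They differ from $g$, $r'$ and $\chi'$ by $O(\tau)$. When $\chi=\bar\chi(\mu)$, substitution shows that the corresponding system \eqref{eq:system} is solved by $X=\bar r(\mu)$, $g=-\mu\bar r(\mu)$ and $\nu=(\mu+p)\bar r(\mu)$. Hence, for all $p$ near $1$,
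\begin{equation}\label{eq:fixed}
(\tilde g,\tilde r,\tilde\chi)=\big(-\mu\bar r(\mu),\ \bar r(\mu),\ \bar\chi(\mu)\big)\qquad\mbox{at }\chi=\bar\chi(\mu).
\end{equation}
For $p=\mu=1$ we have $\nu=2$, so that $\tan\tilde\chi=(2\sin\chi-\gamma)/((1+a)\cos\chi)$. Differentiating at $\chi=\bar\chi(1)$, we get
\[
\frac{\partial\tilde\chi}{\partial\chi}=\frac{2-(1-a)s^2}{1+a}>1.
\]
For small $\eta$, the mean value theorem together with \eqref{eq:mu} and \eqref{eq:fixed} now gives (a) and (b). It also gives
\begin{equation}\label{eq:small}
r'=\bar r(\mu)+O(\tau^{3/4}),\qquad\chi'=\chi+O(\tau^{3/4}),\qquad g/r'=-\mu+O(\tau^{3/4})=-1+O(\eta^2).
\end{equation}

Finally, let $\w':=\x_2'/r'$. By \eqref{eq:e}, \eqref{eq:small} and $\cos^2\chi=1-s^2+O(\eta^2)$,
\begin{equation}\label{eq:w}
\w'-\w=\big(0,-(\cos\chi)\ee\big)+O(\tau^{3/4}),\qquad\|\w'-\w\|^2=\frac{32\tau}{(1+p)^2}\left(1+O(\eta^2)\right).
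\end{equation}
We have $2\tau p'r'=x_1'+r'=2\tau g+r'-X$ and $X=r'(1-\frac12\|\w'-\w\|^2)$. Therefore
\[
p'=\frac g{r'}+\frac{\|\w'-\w\|^2}{4\tau}=-1+\frac8{(1+p)^2}+O(\eta^2),
\]
and (c) follows by expanding at $p=1$.
\end{proof}

The last formula shows why the iterates can stay outside $-\K$. Since $g<0$, the Newton step crosses a tangent hyperplane of $-\K$. However, the step also turns $\w$, and because the cone is curved, the new point is again outside it. We now compute the change of the potential along such a step.

\begin{lemma}\label{l:energy}
In Lemma~\ref{l:step}, assume also that $|r-\bar r(\mu)|\le C_0\tau^{3/4}$, and put $\x=\x(r,p,\chi,\vv)$. Then
\[
\delta^2=(24+O(\eta))\tau^2,\qquad f(\x)-f(\x')=(16+O(\eta))\tau^2,\qquad\lng\nabla f(\x'),\dd\rng=(-8+O(\eta))\tau^2.
\]
\end{lemma}
\begin{proof}
We keep the notation of the previous proof, and write $\simeq$ for equality up to a factor $1+O(\eta)$. Then $p,p',r,r',-g\simeq1$. By \eqref{eq:small} and \eqref{eq:w},
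\[
\dd=\big(0,0,-r(\cos\chi)\ee\big)+O(\tau^{3/4}),\qquad\lng\w,\dd_2\rng=O(\tau^{3/4}).
\]
Hence $\|\dd_\perp\|^2\simeq\|\w'-\w\|^2\simeq8\tau$ and $\|\dd\|_\T^2\simeq8\tau^2$. Also, $\ell(\dd)=2\tau(g-pr)\simeq-4\tau$. Each of the three terms in
\[
\delta^2=\|\dd\|_\T^2+\tfrac12\ell(\dd)^2+\tau p\|\dd_\perp\|^2
\]
is therefore $\simeq8\tau^2$, which gives the first estimate.

The quadratic function $\uu\mapsto\frac12\|\uu\|_{\V+\T}^2-\lng b,\uu\rng$ takes the value $f(\x)$ at $\x$, and the value $f(\x)-\frac12\delta^2$ at its minimizer $\x'$. Since $\ell(\x')=2\tau g$ and $\x'_\perp=\dd_\perp$, we obtain
\begin{align*}
f(\x')-f(\x)&=-\tfrac12\delta^2+\phi(\x')-\tfrac12\|\x'\|_\V^2\\
&=-\tfrac12\delta^2+(\tau p'r')^2-\tau^2g^2-\tfrac12\tau p\|\dd_\perp\|^2=(-12+1-1-4+O(\eta))\tau^2.
\end{align*}
Finally, $\nabla f(\x')=\PK(\x')-\V\x'$, and
\begin{align*}
\lng\PK(\x'),\dd\rng&=\tau p'r'\left(2\tau p'r'-2\tau pr+\tfrac12r\|\w'-\w\|^2\right)\simeq4\tau^2,\\
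\lng\V\x',\dd\rng&=\tau g\,\ell(\dd)+\tau p\|\dd_\perp\|^2\simeq12\tau^2.
\end{align*}
This gives the last estimate.
\end{proof}

Formula \eqref{eq:power} is a step of the shifted inverse power method. We next choose $\A$ and the initial vector so that condition \eqref{eq:var} survives many such steps, whatever the shifts are.

\begin{lemma}\label{l:power}
There is $c_1>0$, depending only on $s$ and $\eta$, with the following property. For all small $\tau$ and all $n\ge4$, there are a diagonal matrix $\A$ of order $n-2$ with $\|\A-\Id\|\le\eta^2$, a unit vector $\vv^0$ with $\mu(\vv^0)=1$, and an integer $N$ with
\begin{equation}\label{eq:N}
c_1\min\left\{n\tau^{-1/2},\tau^{-1}\right\}\le N\le\frac1{8\lambda^2},
\end{equation}
such that, for every choice of $p_0,\ldots,p_{N-1}\in[1-\eta,1+\eta]$, the vectors $\vv^0,\ldots,\vv^N$ generated by \eqref{eq:power} with these shifts satisfy \eqref{eq:var}.
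\end{lemma}
\begin{proof}
Let $h\le\eta^2$ be given by Lemma~\ref{l:gauss} with $\epsilon=\eta^2$. Take $\tau$ so small that $\lambda\le h^2/8$, and put $J:=\lfloor\min\{(n-3)/2,1/\lambda\}\rfloor$. We shall take $\A=\Id+\lambda\diag(u_j)$. Then \eqref{eq:var} says that the distribution which gives the mass $v_j^2$ to the point $u_j$ has variance in $[1-\eta^2,1+\eta^2]$.

Suppose first that $J\ge2/h^2$. Index $2J+1$ of the coordinates by $j=-J,\ldots,J$, put $u_j:=jh$, and let $(v^0_j)^2$ be proportional to $e^{-u_j^2/2}$. On any remaining coordinates, put $u_j=v^0_j=0$. Then $\|\A-\Id\|=\lambda Jh\le\eta^2$, and $\mu(\vv^0)=1$ by symmetry. The integer $N:=\lfloor Jh/(8\lambda)\rfloor$ satisfies \eqref{eq:N}. For $k\le N$ and $|j|\le J$, the weights $(v_j^k)^2$ are proportional to $e^{-\psi_k(u_j)}$, where
\[
\psi_k(u):=\frac{u^2}2+2\sum_{i<k}\log(1+p_i+\lambda u),\qquad u\in U:=[-Jh,Jh].
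\]
Since $1+p_i+\lambda u\ge1$ on $U$, we have
\[
1-h\le1-2k\lambda^2\le\psi_k''\le1,\qquad0\le\psi_k'(0)\le2k\lambda\le Jh/4.
\]
Thus $\psi_k'$ has a zero $u^*\in[-Jh/2,0]$. As $Jh/2\ge1/h$, Lemma~\ref{l:gauss} applies and gives \eqref{eq:var}.

Suppose now that $J<2/h^2$. Then $n<4/h^2+5$. Take $(u_j)=(1,-1,0,\ldots,0)$, $\vv^0=(1,1,0,\ldots,0)/\sqrt2$ and $N:=\lfloor h/\lambda\rfloor$. Since $n$ is bounded in terms of $\eta$, \eqref{eq:N} holds again. For $k\le N$, the ratio $R\ge1$ of the two nonzero weights is at most $(1+2\lambda)^{2k}\le e^{4h}$. The variance is therefore
\[
\frac{4R}{(1+R)^2}=1-\tanh^2\left(\tfrac12\log R\right)\in[1-4h^2,1]\subseteq[1-\eta^2,1].\qedhere
\]
\end{proof}

By Lemma~\ref{l:step}, the coordinates $p$ and $\chi$ are both unstable. This is what allows us to keep them in range by a suitable choice of the starting point. In the statement below we use the condition
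\begin{equation}\label{eq:level}
f(\x^0)<\min\left\{f(\y)~:~\|\y\|\le\tfrac14\|\x^*\|\right\},
\end{equation}
which says that the level set of the starting point avoids a ball around the origin.

\begin{theorem}\label{th:lower}
For every $\kappa>1$ there are $c>0$ and $\rho_0>0$ with the following property. For all $n\ge4$ and $\rho\ge\rho_0$, there are a diagonal positive definite matrix $\T\in\R^{n\times n}$ with
\[
\|\T^{-1}\|=\rho,\qquad\cond(\T)\le\kappa,
\]
vectors $b$ and $\x^0$, and an integer $N\ge c\min\{n\sqrt\rho,\rho\}$, such that the iterates $\x^0,\ldots,\x^N$ of \eqref{eq:newton} lie in $\Reg$ and satisfy the following.

\noindent{\bf (a)} For $k\le N$,
\[
f(\x^k)-f(\x^*)>\tfrac12\left(f(\x^0)-f(\x^*)\right),\qquad\|\x^k-\x^*\|>c\left(\|\x^*\|+\|\x^0-\x^*\|\right).
\]
\noindent{\bf (b)} For $k<N$, with $\dd^k$ and $\delta_k$ the Newton direction and decrement at $\x^k$,
\[
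f(\x^{k+1})<f(\x^k)-\tfrac12\delta_k^2,\qquad-\tfrac12\delta_k^2<\lng\nabla f(\x^{k+1}),\dd^k\rng<0.
\]
The example can be chosen so that \eqref{eq:level} holds. If $\kappa>3$, it can instead be chosen so that $\x^*\in\Reg$.
\end{theorem}
\begin{proof}
Fix $a\in(1/\kappa,1)$ and $s\in[0,1)$. Take $\eta$ so small that, in addition to the earlier requirements, $1-\eta^2\ge a$ and $1+\eta^2\le a\kappa$. Put $\tau:=1/(a\rho)$. Take $\A$, $\vv^0$ and $N$ from Lemma~\ref{l:power}, and define $\T$ and $b$ by \eqref{eq:data}. Then $\|\T^{-1}\|=\rho$, $\cond(\T)\le\kappa$, and $N$ is as large as required.

We first choose the starting point. Consider the $2N$ variables
\[
p_k\in[1-\eta,1+\eta],\qquad\zeta_k\in[-\tau^{3/4},\tau^{3/4}],\qquad k=0,\ldots,N-1,
\]
and set $p_N:=1$ and $\zeta_N:=0$. These variables determine the vectors $\vv^k$ of Lemma~\ref{l:power} and the angles $\chi_k:=\bar\chi(\mu(\vv^k))+\zeta_k$. Every triple $(p_k,\chi_k,\vv^k)$ is admissible. Let $p_k'$ and $\chi_k'$ be the coordinates of the corresponding Newton point. They depend continuously on the variables, and Lemma~\ref{l:step} gives, for $k<N$,
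\begin{align}
p_{k+1}-p_k'&=2(p_k-1)+(p_{k+1}-1)+O(\eta^2),\label{eq:m1}\\
\chi_k'-\chi_{k+1}&=\Lambda_k\zeta_k-\zeta_{k+1}+O(\tau),\qquad\Lambda_k\ge\Lambda_0>1.\label{eq:m2}
\end{align}
For small $\eta$, the function \eqref{eq:m1} is positive where $p_k=1+\eta$ and negative where $p_k=1-\eta$. For small $\tau$, the function \eqref{eq:m2} is positive where $\zeta_k=\tau^{3/4}$ and negative where $\zeta_k=-\tau^{3/4}$. By Theorem~\ref{th:PM}, the variables can be chosen so that all these $2N$ functions vanish.

With this choice, put $\x^0:=\x(1,p_0,\chi_0,\vv^0)$. By induction and Lemma~\ref{l:step}, the iterates of \eqref{eq:newton} are
\begin{equation}\label{eq:orbit}
\x^k=\x(r_k,p_k,\chi_k,\vv^k)\in\Reg,\qquad|r_k-\bar r(\mu(\vv^k))|\le C_0\tau^{3/4},\qquad k=0,\ldots,N.
\end{equation}
Hence Lemma~\ref{l:energy} applies to every step. For small $\eta$ it gives (b), and it shows that each step decreases $f$ by at most $17\tau^2$.

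We now prove (a). Since $\mu(\vv^0)=1$, we have $\x^0=(-1,s,\sqrt{1-s^2}\,\vv^0)+O(\tau^{3/4})$. Also, $\phi(\x^0)=O(\tau^2)$. Comparison with the point $\hat\x:=(-1,s,0)\in-\K$ gives
\[
f(\x^0)-f(\x^*)\ge f(\x^0)-f(\hat\x)=\tfrac12(1-s^2)\tau+O(\tau^{7/4})\ge\tfrac13(1-s^2)\tau.
\]
On the other hand, \eqref{eq:N} gives $f(\x^0)-f(\x^k)\le17N\tau^2\le\frac{17}{256}(1-s^2)\tau$. This proves the first inequality in (a). The function $f$ does not change when the sign of the third block of its argument is reversed, so the third block of $\x^*$ is zero. Thus
\[
\|\x^k-\x^*\|\ge r_k\cos\chi_k\ge\tfrac12\sqrt{1-s^2}.
\]
Since $[\V(\x^*)+\T]\x^*=b$, we have $\|\x^*\|\le\rho\|b\|\le3/a$. As $\|\x^0\|\le\sqrt2$, the second inequality in (a) follows.

It remains to choose $a$ and $s$. If $s=0$, then $\x^*=(-2,0,0)$ and $f(\x^0)=-\tau+O(\tau^{7/4})$. For $\|\y\|\le1/2$ we have $f(\y)\ge\tau(\frac12y_1^2+2y_1)\ge-\frac78\tau$, so \eqref{eq:level} holds.

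If $\kappa>3$, we may instead take $a<1/3$ and $2a/(1-a)<s<1$, so that $\gamma/a>2$. A solution in $-\K$ would equal $\T^{-1}b=-(2,\gamma/a,0)$, which is not in $-\K$. A solution in $\K$ would equal $[\Id+\T]^{-1}b$, which has a negative first coordinate. Hence $\x^*\in\Reg$.
\end{proof}

\begin{remark}\label{r:ls}
By item {\rm (b)}, each unit step satisfies the Armijo condition for $f$ with any parameter in $(0,1/2]$, and the strong Wolfe curvature condition with any parameter in $[1/2,1)$; see {\rm\cite[Chapter~3]{NW}}. Since $f$ is convex, the unit step is also the unique minimizer of $f(\x^k+\alpha\dd^k)$ over $\alpha\in[0,1]$. Therefore Armijo or Wolfe searches with these parameters that try $\alpha=1$ first, and exact minimization over $[0,1]$, all generate the same points $\x^0,\ldots,\x^N$.
\end{remark}

\begin{remark}
The iterates in Theorem~\ref{th:lower} lie in the open set $\Reg$, so no choice of a generalized Jacobian is involved. Since the inequalities in {\rm (a)} and {\rm (b)} are strict, they persist under sufficiently small perturbations of $b$, $\x^0$ and the symmetric matrix $\T$.
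\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{An upper bound for the damped semi-smooth Newton method}\label{sec:upper}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
In this section we show that the exponent of $\rho$ in Theorem~\ref{th:lower} cannot be increased for the damped method. Let $\T$ be any symmetric positive definite matrix, let $\rho\ge\max\{1,\|\T^{-1}\|\}$, and fix $\sigma\in(0,1/2]$. Given $\x$ and any $\V\in\partial_B\PK(\x)$, define $\dd$ and $\delta$ by \eqref{eq:dir}. The {\it damped semi-smooth Newton method} moves from $\x$ to $\x+\alpha\dd$, where $\alpha$ is the largest number in $\{1,\frac12,\frac14,\ldots\}$ that satisfies the Armijo condition
\begin{equation}\label{eq:armijo}
f(\x+\alpha\dd)\le f(\x)-\sigma\alpha\delta^2.
\end{equation}
We begin by comparing one step with all points that are not much farther from the origin than $\x$ is.

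\begin{lemma}\label{l:progress}
Let $\Delta$ be the decrease of $f$ in one damped step from $\x$. Let $\y\in\R^n$ satisfy $G:=f(\x)-f(\y)>0$ and $\|\y\|\le4\max\{\|\x\|,\sqrt G\}$. Then
\[
\Delta\ge\frac{\sigma}{120\rho}\,G.
\]
\end{lemma}
\begin{proof}
Since $G>0$, we have $\delta>0$. Note that $\|\uu\|^2\le\rho\|\uu\|_\T^2$ and $\|\uu\|_{\V+\T}^2\le2\rho\|\uu\|_\T^2$ for all $\uu$. By \eqref{eq:taylor}, condition \eqref{eq:armijo} holds whenever
\begin{equation}\label{eq:suff}
\tfrac12\|\alpha\dd\|_\T^2+B(\x,\alpha\dd)\le\tfrac12\alpha\delta^2.
\end{equation}
If this is so for all $\alpha\in(0,\bar\alpha]$, where $\bar\alpha\le1$, then $\Delta\ge\frac12\sigma\bar\alpha\delta^2$. The left-hand side of \eqref{eq:suff} is at most $\rho\alpha^2\delta^2$. Hence $\bar\alpha=1/(2\rho)$ is always allowed, and
\begin{equation}\label{eq:basic}
\Delta\ge\frac{\sigma\delta^2}{4\rho}.
\end{equation}
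Put $\z:=\y-\x$. By \eqref{eq:taylor} and the Cauchy--Schwarz inequality,
\[
G\le\delta\|\z\|_{\V+\T}-\tfrac12\|\z\|_\T^2-B(\x,\z).
\]
Bounding $\|\z\|_{\V+\T}$ first by $\sqrt{2\rho}\,\|\z\|_\T$ and then by $\|\z\|_\T+\|\z\|_\V$, we obtain
\begin{align}
G&\le\rho\delta^2,\label{eq:G1}\\
G&\le\tfrac12\delta^2+\delta\|\z\|_\V-B(\x,\z).\label{eq:G2}
\end{align}
By \eqref{eq:basic}, the lemma holds whenever $G\le30\delta^2$.

If $\|\x\|\le\sqrt G$, then $\|\z\|\le5\sqrt G$. In this case \eqref{eq:G2} gives $G\le\frac12\delta^2+\frac{25}2\delta^2+\frac12G$, that is, $G\le26\delta^2$. We may thus assume that $\|\x\|>\sqrt G$, so that $\x\ne0$ and $\|\z\|\le5\|\x\|$. If $\V=0$, then $G\le\frac12\delta^2$ by \eqref{eq:G2}. If $\V=\Id$, then \eqref{eq:suff} holds with $\alpha=1$, and $\Delta\ge\sigma\delta^2\ge\sigma G/\rho$ by \eqref{eq:G1}. In all other cases, $\x\in\overline\Reg$, the matrix $\V$ is given by \eqref{eq:V}, and $\|\z\|\le5\sqrt2\,r\le8r$.

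Suppose that $x_1\ge0$. By convexity and Lemma~\ref{l:B}(b),
\[
B(\x,\z)\ge16B(\x,\z/16)\ge\|\z\|_\V^2/112.
\]
Then \eqref{eq:G2} gives $G\le\frac12\delta^2+28\delta^2$, which suffices.

Suppose finally that $x_1<0$, and put $\bar\alpha:=\frac12\min\{1,r/(\rho\delta)\}$. For $0<\alpha\le\bar\alpha$, the vector $\uu:=\alpha\dd$ satisfies $\|\uu\|\le\alpha\sqrt\rho\,\delta\le r/(2\sqrt\rho)$. Hence $\|\uu\|^4/(2r^2)\le\frac18\|\uu\|_\T^2$. By Lemma~\ref{l:B}(a), the left-hand side of \eqref{eq:suff} is at most $\|\uu\|_{\V+\T}^2=\alpha^2\delta^2\le\frac12\alpha\delta^2$. Therefore
\[
\Delta\ge\frac\sigma4\min\left\{\delta^2,\frac{r\delta}\rho\right\}.
\]
If the minimum equals $\delta^2$, we conclude by \eqref{eq:G1}. Otherwise, \eqref{eq:G2} and \eqref{eq:basic} give $G\le\frac12\delta^2+8r\delta\le34\rho\Delta/\sigma$.
\end{proof}

Inequalities \eqref{eq:basic} and \eqref{eq:G1} alone give the standard contraction factor $1-\sigma/(4\rho^2)$ for the gap. Lemma~\ref{l:progress} is stronger, but it may not apply to $\y=\x^*$ when $\x$ is close to the origin. We deal with this by comparing with the minimizers of $f$ on a sequence of balls.

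\begin{theorem}\label{th:upper}
Let $\T\in\R^{n\times n}$ be symmetric and positive definite, let $\rho\ge\max\{1,\|\T^{-1}\|\}$, and let $\sigma\in(0,1/2]$. For all $b,\x^0\in\R^n$, every sequence generated by the damped semi-smooth Newton method satisfies
\[
f(\x^k)-f(\x^*)\le4\rho^2\left(1-\frac\sigma{120\rho}\right)^k\left(f(\x^0)-f(\x^*)\right),\qquad k=0,1,\ldots.
\]
If \eqref{eq:level} holds, then the factor $4\rho^2$ can be omitted.
\end{theorem}
\begin{proof}
Put $\vartheta:=1-\sigma/(120\rho)$ and $D:=\|\x^*\|$. If $D=0$, apply Lemma~\ref{l:progress} with $\y=0$ at each step. Assume that $D>0$, and define
\[
m_j:=\min\left\{f(\y):\|\y\|\le2^{-j}D\right\}\quad(j\ge0),\qquad g_j:=m_j-m_{j-1}\quad(j\ge1).
\]
Then $m_0=f(\x^*)$, and \eqref{eq:taylor} at $\x^*$ gives $g_1\ge D^2/(8\rho)$. The minimum of $f$ on a ball centered at the origin is a convex function of the radius. Hence
\begin{equation}\label{eq:g}
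g_j\le2g_{j+1},\qquad g_j\ge\frac{2^{-j}D^2}{4\rho},\qquad j\ge1.
\end{equation}
Let $J:=\max\{2,\lceil\log_2\rho\rceil\}$, so that $\rho\le2^J\le4\rho$. Let $j_k$ be the largest $j\in\{2,\ldots,J\}$ with $m_j\le f(\x^k)$, and put $j_k:=1$ if there is none. The sequence $\{j_k\}$ is nonincreasing. Define
\[
G_k:=f(\x^k)-m_{j_k-1}\ge0,
\]
and note that $G_k\ge g_{j_k}$ if $j_k\ge2$. We claim that
\begin{equation}\label{eq:claim}
4^{j_{k+1}}G_{k+1}\le\vartheta\,4^{j_k}G_k,\qquad k=0,1,\ldots.
\end{equation}

Write $j=j_k$ and $i=j_{k+1}$. If $G_k=0$, then $\x^{k+1}=\x^k=\x^*$ and there is nothing to prove, so let $G_k>0$. Suppose first that $i=j$, and let $\y$ attain $m_{j-1}$. If $j<J$, then $f(\x^k)<m_{j+1}$, so that $\|\x^k\|>2^{-j-1}D\ge\|\y\|/4$. If $j=J$, then \eqref{eq:g} and $\rho\le2^J$ give
\[
\|\y\|^2\le4\cdot2^{-2J}D^2\le16g_J\le16G_k.
\]
In both cases Lemma~\ref{l:progress} applies and gives $G_{k+1}\le\vartheta G_k$. Suppose now that $i<j$. Then $f(\x^{k+1})<m_{i+1}$, and \eqref{eq:g} yields
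\[
G_{k+1}<g_{i+1}+g_i\le3g_{i+1}\le3\cdot2^{j-i-1}g_j\le\tfrac34\,4^{j-i}G_k.
\]
Since $\vartheta\ge3/4$, the claim is proved.

If $j_k=1$, the gap at $\x^k$ equals $G_k$. If $j_k\ge2$, then by \eqref{eq:g} it equals
\[
G_k+\sum_{1\le i<j_k}g_i\le G_k+(2^{j_k}-2)g_{j_k}\le4^{j_k-1}G_k.
\]
Combining this with \eqref{eq:claim}, we obtain
\[
f(\x^k)-f(\x^*)\le4^{j_0-1}\vartheta^kG_0\le4^{j_0-1}\vartheta^k\left(f(\x^0)-f(\x^*)\right).
\]
Here $4^{j_0-1}\le4^{J-1}\le4\rho^2$. Condition \eqref{eq:level} says that $f(\x^0)<m_2$, and in that case $j_0=1$.
\end{proof}

\begin{corollary}\label{c:sharp}
Fix $\sigma\in(0,1/2]$. Let $\mathcal N(n,\rho)$ be the largest number of iterations that the damped semi-smooth Newton method needs to halve the gap, over all symmetric positive definite $\T\in\R^{n\times n}$ with $\|\T^{-1}\|\le\rho$, all $b$ and all starting points. There are absolute constants $c,C>0$ such that, for all large $\rho$ and all $n\ge\sqrt\rho$,
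\[
c\rho\le\mathcal N(n,\rho)\le\frac C\sigma\,\rho\log\rho.
\]
If only starting points satisfying \eqref{eq:level} are allowed, then the corresponding number lies between $c\rho$ and $C\rho/\sigma$.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{th:lower} for $\kappa=2$, Remark~\ref{r:ls} and Theorem~\ref{th:upper}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Application to the linear second order cone complementarity problem}\label{sec:lcp}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
In this section we apply Theorem~\ref{th:lower} to problem \eqref{eq:lcp} with a symmetric positive definite matrix $\M$. Its unique solution $\z^*$ minimizes $\frac12\lng\z,\M\z\rng+\lng\q,\z\rng$ over $\K$, and it does not change when $\M$ and $\q$ are multiplied by $\beta>0$. The method of \cite{BFNP} approximates $\z^*$ by $\PK(\y^k)$, where
\begin{equation}\label{eq:scaled}
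\left[(\beta\M-\Id)\V(\y^k)+\Id\right]\y^{k+1}=-\beta\q,\qquad\V(\y^k)\in\partial_B\PK(\y^k),\qquad k=0,1,\ldots.
\end{equation}
By \cite[Theorem~6]{BFNP}, this iteration is well defined for every $\beta>0$. Suppose that $\cond(\M)<3$ and $\beta=2/(\lambda_{\min}+\lambda_{\max})$, where $\lambda_{\min}$ and $\lambda_{\max}$ are the extreme eigenvalues of $\M$. Then the same theorem and the remark following it give global Q-linear convergence with factor $(\cond(\M)-1)/2$. The next result shows that no comparable guarantee holds uniformly in $\beta$, however well conditioned $\M$ is.

\begin{theorem}\label{th:lcp}
For every $\kappa>1$ there are $c>0$ and $\beta_0>1$ with the following property. Let $n\ge4$, and let $\beta>0$ satisfy $\bar\beta:=\max\{\beta,1/\beta\}\ge\beta_0$. Then there are a diagonal positive definite matrix $\M\in\R^{n\times n}$, which has $1$ as an eigenvalue and satisfies $\cond(\M)\le\kappa$, and vectors $\q\ne0$ and $\y^0$, all depending on $\beta$, such that the sequence \eqref{eq:scaled} satisfies
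\[
\|\PK(\y^k)-\z^*\|\ge c\|\q\|,\qquad0\le k\le c\min\left\{n\bar\beta^{1/2},\bar\beta\right\}.
\]
\end{theorem}
\begin{proof}
Take $\T$, $b$ and $\x^0,\ldots,\x^N$ from the proof of Theorem~\ref{th:lower}, with $\rho=\bar\beta-1\ge1$. Recall that $\tau=1/(a\rho)$ and $\|b\|\le3\tau$.

If $\beta>1$, define $\M$ and $\q$ by $\beta\M=\Id+\T^{-1}$ and $\beta\q=-\T^{-1}b$. Multiplying \eqref{eq:newton} by $\T^{-1}$, we see that $\y^k=\x^k$ satisfies \eqref{eq:scaled}. In this case $\|\q\|\le\rho\|b\|/\beta\le3\tau$. By \eqref{eq:V} and \eqref{eq:orbit}, the third block of $\PK(\y^k)$ has norm $\tau p_kr_k\cos\chi_k$.

If $\beta<1$, define $\M$ and $\q$ by $\beta\M=[\Id+\T]^{-1}\T$ and $\beta\q=[\Id+\T]^{-1}b$. For $\x\in\Reg$ we have $\V(-\x)=\Id-\V(\x)$, and so
\[
(\beta\M-\Id)\V(-\x)+\Id=[\Id+\T]^{-1}[\V(\x)+\T].
\]
Hence $\y^k=-\x^k$ satisfies \eqref{eq:scaled}. In this case $\|\q\|\le\bar\beta\|b\|\le6/a$, and the third block of $\PK(\y^k)$ has norm $(1-\tau p_k)r_k\cos\chi_k$.

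In both cases $1$ is an eigenvalue of $\M$, and $\cond(\M)=\cond(\Id+\T^{-1})\le\kappa$. Since $\M$ is diagonal and the third block of $\q$ is zero, the third block of $\z^*$ is zero by symmetry and uniqueness. The result now follows from $r_k\cos\chi_k\ge\frac12\sqrt{1-s^2}$.
\end{proof}

\begin{remark}
If $\beta\M-\Id$ is positive definite, then \eqref{eq:scaled} is iteration \eqref{eq:newton} with $\T=[\beta\M-\Id]^{-1}$ and $b=-\beta\T\q$. Theorem~\ref{th:upper} then applies to its damped version, with $\rho=\beta\|\M\|$.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Final remarks}\label{sec:final}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
We have shown that the small iteration counts observed in \cite{BFNP} for positive definite matrices cannot be turned into a guarantee for all starting points. Any bound that is independent of the dimension must grow at least linearly with $\|\T^{-1}\|$, even for well conditioned diagonal matrices and even with an Armijo line search. With that line search, linear growth is also sufficient, up to a logarithmic factor.

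The lower bound is a worst-case statement. Its starting points are carefully tuned, and we have not optimized the constants. It concerns finitely many iterates, and so it says nothing about the eventual convergence of undamped sequences. It does not cover step lengths greater than one, or the particular starting point $\T^{-1}b$ used in the experiments of \cite{BFNP}. It would be interesting to know whether the same slowness can occur from that starting point. We also do not know whether the logarithm in Corollary~\ref{c:sharp} can be removed, or whether $n\sqrt\rho$ is the right order for the damped method when $n$ is much smaller than $\sqrt\rho$.

\end{document}
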